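# Classification With Thresholds: How Many Outputs Does a Convex Loss Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many prediction rules retain a label only when its conditional probability exceeds a threshold, which may depend on the class. Examples are classification with a reject option and set-valued classification under size or coverage constraints. We ask how many real-valued outputs a convex surrogate loss needs in order to be consistent for such a task. For the reject option with $C$ classes, the known upper bounds are $\lceil\log_2 C\rceil$ when the rejection cost $\alpha$ is at most $1/2$, and $C-1$ otherwise. This paper determines the answer to within one output for arbitrary thresholds: it is $M-1$ or $M$, where $M$ is the largest number of classes whose thresholds sum to less than two. Deciding between these two values is NP-hard in general. For the reject option, the answer is exactly $\min\{C-1,\,2\lfloor 1/(1-\alpha)\rfloor\}$ whenever $1/(1-\alpha)$ is not an integer. The lower bound is topological and holds for every convex surrogate. The upper bound comes from an explicit smooth loss with a square-root regret bound.

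## 1 Introduction

Consider a classifier that may decline to answer, or may answer with several labels. Its optimal decision usually depends only on the labels that are probable enough. If rejection costs $\alpha$, a label is worth predicting only when its probability exceeds $1-\alpha$. If rare classes matter more than common ones, each class has its own threshold.

Such classifiers are trained by minimizing a convex surrogate loss over functions with $d$ real-valued outputs. The usual approach estimates all $C$ class probabilities, so that $d=C-1$. For ordinary classification, no consistent convex surrogate has fewer outputs. With thresholds, however, most of these probabilities are irrelevant at any given input. The difficulty is that the loss must be fixed without knowing which ones.

In this paper, we show that the number of outputs is governed by a simple count. Sort the thresholds in increasing order and count how many can be added before their sum reaches two. This many outputs suffice, and at most one can be saved. Further classes with larger thresholds do not change the count.

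The paper is organized as follows. After reviewing earlier work, we define the tasks, state the results and illustrate them on two examples. We then prove the lower bound and construct the matching surrogates. Finally, we study when the last output can be saved.

## 2 Related Work

*Classification with a reject option* goes back to Chow (1970). Bartlett and Wegkamp (2008) gave a consistent convex surrogate in the binary case. The work closest to ours is that of Ramaswamy, Tewari and Agarwal (2018), who constructed one with $\lceil\log_2C\rceil$ outputs for $\alpha\le1/2$. They left the case $\alpha>1/2$ open and suspected it to be fundamentally harder.

*Set-valued classification* also leads to thresholds. A price per predicted label (Ha, 1997) or a constraint on the average set size (Denis and Hebiri, 2017; Lorieul et al., 2021) gives one threshold common to all classes. Class-wise coverage constraints give one threshold per class (Sadinle et al., 2019).

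The *convex calibration dimension*, the least number of outputs of a consistent convex surrogate, was introduced by Ramaswamy and Agarwal (2016). They showed that it is always at most $C-1$. They also gave a lower bound, the feasible subspace bound, which counts independent ties between actions at a single distribution. With a common threshold $\lambda$, this bound is at most $\lfloor1/\lambda\rfloor$, since no more labels can reach the threshold together. Finocchiaro et al. (2021) strengthened that method, and Finocchiaro et al. (2020) gave lower bounds for the more restrictive class of polyhedral embeddings. Our bound compares pairs of distributions instead. It uses the Borsuk–Ulam theorem in the manner of the topological Radon theorem (Bajmóczy and Bárány, 1979; Matoušek, 2003).

Another line of work reduces the dimension under *low-noise assumptions* (Agarwal and Agarwal, 2015; Nueve et al., 2024). In particular, Agarwal and Agarwal use quantiles of the label as coarse probability estimates. We also use quantiles, after spreading each label over a unit interval as Machado and Santos Silva (2005) do for count data. Our surrogates recover all the relevant probabilities exactly and need no assumption on the distribution.

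## 3 From the Reject Option to Threshold Losses

Let $\mathcal Y=\{1,\dots,C\}$ with $C\ge2$, and let $\Delta_C$ be the set of distributions $\eta$ on $\mathcal Y$. We write $a^+=\max(a,0)$ and $a^-=\max(-a,0)$.

### 3.1 Threshold Losses

Fix thresholds $0<\lambda_1\le\dots\le\lambda_C$ with $\lambda_1<1$, and weights $w_1,\dots,w_C>0$. Let $\mathcal S$ be a family of subsets of $\mathcal Y$ that contains all singletons and is closed under taking subsets. The associated *threshold loss* is
$$
\ell(S,y)=w_y\mathbf 1_{y\notin S}+\sum_{k\in S}w_k\lambda_k,\qquad S\in\mathcal S .
$$
Minimizing its expectation under $\eta$ amounts to maximizing
$$
V(S,\eta)=\sum_{k\in S}w_k(\eta_k-\lambda_k).
$$
We denote by $\mathrm{Opt}(\eta)$ the set of optimal actions, and by $\mathrm{Reg}_\ell(S,\eta)$ the excess expected loss of $S$. A label $k$ is *heavy* if $\eta_k>\lambda_k$. For $B\subseteq\mathcal Y$, we write $\lambda(B)=\sum_{k\in B}\lambda_k$.

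This definition covers the following tasks.

1. **Reject option.** Let $\mathcal S$ consist of the singletons and the empty set, which stands for rejection. Suppose that rejection costs $\alpha>0$ and that wrongly predicting $k$ costs $\beta_k>\alpha$. With $w_k=\beta_k$ and $\lambda_k=1-\alpha/\beta_k$, the quantity $V(\{k\},\eta)$ is the expected saving from predicting $k$ instead of rejecting. The standard case is $\beta_k=1$.
2. **Set-valued classification.** If $\mathcal S$ contains all subsets, the set of heavy labels is optimal. This is the penalized form of the size and coverage constraints of Section 2.
3. **Capped lists.** One may also take for $\mathcal S$ all sets of size at most $K$.

### 3.2 Convex Calibration Dimension

A *convex surrogate with $d$ outputs* is a function $L:\mathcal U\times\mathcal Y\to[0,\infty)$, convex in its first argument, where $\mathcal U\subseteq\mathbb R^d$ is convex. Its conditional risk, optimal risk and regret are
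$$
L(u,\eta)=\sum_y\eta_yL(u,y),\qquad H(\eta)=\inf_{u\in\mathcal U}L(u,\eta),\qquad \mathrm{Reg}_L(u,\eta)=L(u,\eta)-H(\eta).
$$

**Definition 1 (Ramaswamy and Agarwal, 2016).** The surrogate $L$ is *calibrated* for a loss $\ell$ with finitely many actions if there is a map $\mathrm{pred}$ from $\mathcal U$ to the actions such that
$$
\inf\{\mathrm{Reg}_L(u,\eta):\ \mathrm{pred}(u)\notin\mathrm{Opt}(\eta)\}>0\qquad\text{for every }\eta\in\Delta_C .
$$
The *convex calibration dimension* $\mathrm{CCdim}(\ell)$ is the least number of outputs of a calibrated convex surrogate.

Calibration is equivalent to consistency: for every data distribution, predictors whose excess surrogate risk tends to zero have an excess target risk that tends to zero (Ramaswamy and Agarwal, 2016).

### 3.3 Contributions

Define
$$
M=\max\{j\le C:\ \lambda_1+\dots+\lambda_j<2\}.
$$
Call a set of labels *splittable* if it contains two disjoint subsets $T_1,T_2$ with $\lambda(T_1)\ge1$ and $\lambda(T_2)\ge1$. Our main result is the following.

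**Theorem 2.** *Every threshold loss satisfies*
$$
M-1\ \le\ \mathrm{CCdim}(\ell)\ \le\ M .
$$
*Moreover:*

1. *The value is $M-1$ if $M=C$, or if $\lambda_M+\lambda_{M-2}+\lambda_{M-4}+\dots>1$, the sum being over positive indices.*
2. *The value is $M$ if $M<C$ and $\{1,\dots,M+1\}$ is not splittable.*

**Corollary 3 (Common threshold).** *Suppose that all thresholds equal $\lambda\in(0,1)$, as they do for the standard reject option with $\lambda=1-\alpha$. If $1/\lambda$ is not an integer, then*
$$
\mathrm{CCdim}(\ell)=\min\{C-1,\ 2\lfloor1/\lambda\rfloor\}.
$$
*If $1/\lambda=r$ is an integer, the dimension is $C-1$ when $C\le2r-1$, and is $2r-2$ or $2r-1$ otherwise.*

Thus, with seven or more classes, rejection at cost $0.6$ needs exactly four outputs and rejection at cost $0.7$ needs exactly six. At the exceptional costs $1/2,2/3,3/4,\dots$, our bounds leave two consecutive values.

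Section 5 proves the lower bounds. Section 6 gives the surrogates, their regret bounds and an application to classification with an average size constraint. Section 7 completes the proofs of the two statements above, and shows that choosing between $M-1$ and $M$ is NP-hard.

## 4 Introductory Examples

**Example 1.** Let all thresholds equal $0.4$. Spread the mass of each label $k$ uniformly over $[k-1,k]$. The resulting distribution function has slope $\eta_k$ on that interval. Use four outputs to estimate its quantiles at levels $0.2$, $0.4$, $0.6$ and $0.8$.

The interval of a heavy label contains at least two of these quantiles, and two points determine a slope. For instance, suppose that label 7 has mass $0.5$ and that labels 1 to 6 have total mass $0.25$. The quantiles at levels $0.4$ and $0.6$ are $6.3$ and $6.7$. They reveal both the label and its probability, $0.2/0.4=0.5$.

Four outputs are also necessary when $C\ge5$. The reason, made precise in Section 5, is that five labels cannot carry two distributions with disjoint supports unless one of them has a heavy label.

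**Example 2.** Let ten classes have threshold $0.09$ and a thousand others have threshold $0.21$. A grid of quantiles designed for the common threshold $0.09$ needs 22 outputs. Estimating the first ten probabilities directly, with a grid for the other classes, takes $10+8=18$ outputs.

Here $M=15$ and $\lambda_{15}+\lambda_{13}+\dots+\lambda_1=1.08$, so the true dimension is 14. The saving comes from outputs that play two roles. When the first classes carry much mass, these outputs measure it directly. Otherwise, they move on and serve as quantiles for the remaining classes.

## 5 When Are $d$ Outputs Too Few?

### 5.1 An Antipodal Lower Bound

The following proposition applies to any loss with finitely many actions. We denote by $\mathbb S^d$ the unit sphere of a Euclidean space of dimension $d+1$.

**Proposition 4.** *Suppose that a continuous map $z\mapsto\eta(z)$ from $\mathbb S^d$ to $\Delta_C$ satisfies*
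$$
\mathrm{Opt}(\eta(z))\cap\mathrm{Opt}(\eta(-z))=\emptyset\qquad\text{for all }z .
$$
*Then $\mathrm{CCdim}(\ell)\ge d+1$.*

Before proving it, we derive its consequence for our setting.

### 5.2 Consequence for Threshold Losses

**Proposition 5.** *If $\ell$ is a threshold loss and $B\subseteq\mathcal Y$ is not splittable, then $\mathrm{CCdim}(\ell)\ge|B|-1$.*

*Proof.* We may assume $|B|\ge2$. The unit vectors $z\in\mathbb R^B$ with $\sum_kz_k=0$ form a sphere $\mathbb S^{|B|-2}$. On it, define the continuous map $\eta(z)=z^+/\|z^+\|_1$, extended by zero outside $B$. The distributions $\eta(z)$ and $\eta(-z)$ have disjoint supports.

Suppose that $S$ is optimal for both. An optimal set contains no label of probability zero, because removing such a label increases $V$. Hence $S=\emptyset$.

If $\emptyset$ is optimal for $\eta$, comparison with the singletons gives $\eta_k\le\lambda_k$ for all $k$. The support $T$ of $\eta$ then satisfies $\lambda(T)\ge1$. Applying this to $\eta(z)$ and $\eta(-z)$ shows that $B$ is splittable, a contradiction. Proposition 4 concludes the proof. ∎

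This explains the number two in the definition of $M$: the argument involves two distributions, each of total mass one.

### 5.3 Proof of Proposition 4

We use the Borsuk–Ulam theorem: every continuous map $g:\mathbb S^d\to\mathbb R^d$ satisfies $g(z)=g(-z)$ for some $z$.

Suppose that $L$ is a calibrated convex surrogate with at most $d$ outputs, and regard its domain as a subset of $\mathbb R^d$. Its minimizers need not exist or be unique, so we work with approximate minimizers.

**Continuity of the optimal risk.** If $\eta^n\to\eta$ in $\Delta_C$, there are numbers $\rho_n\to0$ such that $\eta^n\ge(1-\rho_n)\eta$ coordinatewise. Since $L\ge0$,
$$
L(u,\eta^n)\ge(1-\rho_n)L(u,\eta)\qquad\text{for all }u. \tag{1}
$$
Taking infima gives $\liminf H(\eta^n)\ge H(\eta)$. As an infimum of linear functions, $H$ is also upper semicontinuous. It is therefore continuous.

**A continuous approximate minimizer.** Fix $n\ge1$. The sets
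$$
O_u=\{z:\ \mathrm{Reg}_L(u,\eta(z))<1/n\},\qquad u\in\mathcal U,
$$
are open and cover the sphere. Choose a finite subcover $O_{u^1},\dots,O_{u^p}$ and a subordinate partition of unity $\varphi_1,\dots,\varphi_p$. The map $g_n(z)=\sum_i\varphi_i(z)u^i$ is continuous and takes values in $\mathcal U$. By convexity,
$$
\mathrm{Reg}_L(g_n(z),\eta(z))<1/n\qquad\text{for all }z.
$$

**Passing to the limit.** The Borsuk–Ulam theorem gives $z_n$ such that $g_n(z_n)=g_n(-z_n)$. Call this common value $v_n$. Along a subsequence, $z_n\to z$. Applying (1) to $\eta(z_n)\to\eta(z)$, we get, for large $n$,
$$
L(v_n,\eta(z))\le\frac{H(\eta(z_n))+1/n}{1-\rho_n}\longrightarrow H(\eta(z)).
$$
The same argument applies to $-z$. Thus the regret of $v_n$ tends to zero under both $\eta(z)$ and $\eta(-z)$. By calibration, $\mathrm{pred}(v_n)$ is eventually optimal for both, contrary to the hypothesis. ∎

## 6 Consistent Surrogates With Few Outputs

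In this section, we build a surrogate whose outputs locate the heavy labels and measure their probabilities. It depends on the thresholds only, so it serves for all weights and all families $\mathcal S$.

### 6.1 The Surrogate and Its Decoder

**Definition 6 (Admissible levels).** Let $1\le d<C$ and put $\tau_{-1}=\tau_0=0$. Levels $0<\tau_1<\dots<\tau_d<1$ are *admissible* if
$$
\tau_i-\tau_{i-2}\le\lambda_i\quad(1\le i\le d),\qquad\text{and}\qquad\tau_{d-1}+\lambda_{d+1}\ge1. \tag{2}
$$
Their *spacing* is $\delta=\min_{1\le i\le d}(\tau_i-\tau_{i-1})$.

If $M<C$, the levels
$$
\tau_i=\tfrac12(\lambda_1+\dots+\lambda_i),\qquad1\le i\le M, \tag{3}
$$
are admissible with $d=M$ and $\delta=\lambda_1/2$. Indeed, $\tau_M<1$ by definition of $M$. Since the thresholds are sorted, the first condition of (2) holds, and
$$
\tau_{M-1}+\lambda_{M+1}\ge\tfrac12(\lambda_1+\dots+\lambda_{M+1})\ge1 .
$$

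**The loss.** Fix admissible levels. Let $\Phi_y(x)=\min\{1,(x-y+1)^+\}$ be the distribution function of the uniform law on $[y-1,y]$. For $u\in\mathbb R^d$, define
$$
L(u,y)=c+\sum_{i=1}^d\int_0^{u_i}\big[\Phi_y(i+v^+)-\tau_i-v^-\big]\,dv. \tag{4}
$$
Each integrand is nondecreasing and 1-Lipschitz in $v$. It is negative for $v\le-1$ and positive for $v\ge C$. Hence $L$ is convex, has a 1-Lipschitz gradient and is bounded below. We choose the constant $c$ so that $L\ge0$.

**Its gradient.** Let $F=\sum_y\eta_y\Phi_y$. This function is nondecreasing, and is affine with slope $\eta_k$ on $[k-1,k]$. We read the $i$-th output as the point
$$
(x_i,t_i)=(i+u_i^+,\ \tau_i+u_i^-),
$$
and we set $(x_0,t_0)=(0,0)$. For $0\le i\le d$, we have
$$
x_i\ge i,\qquad t_i\ge\tau_i,\qquad\text{and}\qquad x_i>i\ \Rightarrow\ t_i=\tau_i. \tag{5}
$$
Define the residuals $e_i=F(x_i)-t_i$. Then $e_0=0$, and $e=(e_1,\dots,e_d)$ is the gradient of $L(\cdot,\eta)$ at $u$. Since this gradient is 1-Lipschitz, $L(u-e,\eta)\le L(u,\eta)-\frac12\|e\|_2^2$. Therefore
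$$
\|e\|_2^2\le2\,\mathrm{Reg}_L(u,\eta). \tag{6}
$$

At a minimizer, all the points $(x_i,t_i)$ lie on the graph of $F$. If $F(i)\ge\tau_i$, the $i$-th output reports $F(i)=\eta_1+\dots+\eta_i$. Otherwise, it reports a quantile of level $\tau_i$. These are the two roles mentioned in Example 2.

**The decoder.** Say that an index $i\in\{1,\dots,d\}$ is *active for label $k$* if
$$
x_{i-1},x_i\in[k-1,k]\qquad\text{and}\qquad x_i-x_{i-1}\ge\delta/2 .
$$
An index is active for at most one label. Let $A(u)$ be the set of labels that have an active index. For $k\in A(u)$, take the first such index $i$ and set
$$
\hat\eta_k(u)=\frac{t_i-t_{i-1}}{x_i-x_{i-1}} .
$$
Both the loss and the decoder can be evaluated in $O(d)$ arithmetic operations.

### 6.2 Regret Bounds

We measure the error of the decoder by
$$
\mathrm{Err}(u,\eta)=\sum_{k\in A(u)}|\hat\eta_k(u)-\eta_k|+\sum_{k\notin A(u)}(\eta_k-\lambda_k)^+ .
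$$
The first sum is the estimation error on the reported labels. The second accounts for the heavy labels that are missed.

**Theorem 7.** *For admissible levels, the surrogate (4) satisfies, for all $u\in\mathbb R^d$ and $\eta\in\Delta_C$,*
$$
\mathrm{Err}(u,\eta)\le\frac8\delta\sqrt{2d\,\mathrm{Reg}_L(u,\eta)} .
$$

The proof rests on the following lemma, which reserves an index for each heavy label. We write $\varepsilon_i=|e_{i-1}|+|e_i|$.

**Lemma 8.** *For every $\eta$, there is an injective map $j$ from the heavy labels to $\{1,\dots,d\}$ with the following property. For every $u$ and every heavy label $k$, if*
$$
\varepsilon_{j(k)}<\frac\delta2(\eta_k-\lambda_k),
$$
*then $j(k)$ is active for $k$.*

*Proof.* Fix a heavy label $k$. Put $\theta=\eta_k-\lambda_k$, $a=F(k-1)$ and $b=F(k)$, so that $b=a+\lambda_k+\theta\le1$.

**Choice of the index.** Let $j=j(k)$ be the smallest $i\in\{1,\dots,d\}$ such that
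$$
i=k\qquad\text{or}\qquad\tau_{i-1}\ge a+\theta/2. \tag{7}
$$
If $k\le d$, then $i=k$ qualifies. If $k>d$, then $i=d$ qualifies, because
$$
\tau_{d-1}\ge1-\lambda_{d+1}\ge1-\lambda_k\ge a+\theta .
$$
In both cases $j$ exists and $j\le k$.

We have $\tau_{j-2}<a+\theta/2$, by minimality if $j\ge2$ and because $\tau_{-1}=0$ if $j=1$. By (2),
$$
\tau_j\le\tau_{j-2}+\lambda_j<a+\theta/2+\lambda_k=b-\theta/2. \tag{8}
$$

**Injectivity.** Let $k'>k$ be heavy. Every $i\le j$ satisfies $i<k'$ and $\tau_{i-1}<\tau_j<b\le F(k'-1)$. So no such $i$ satisfies the condition (7) for $k'$, and $j(k')>j(k)$.

**Location of the two points.** Assume now that $\varepsilon_j<\delta\theta/2$. As $\delta$ and $\theta$ are less than one, we have both $\varepsilon_j<\theta/2$ and $\varepsilon_j<\delta/2$. Let $i\in\{j-1,j\}$.

If $x_i>k$, then $x_i>i$, so $t_i=\tau_i\le\tau_j$ by (5). Then (8) gives $e_i\ge b-\tau_j>\theta/2$, a contradiction. Hence $x_i\le k$.

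If $j=k$, then $x_i\ge i\ge k-1$. If $j<k$, then $t_i\ge\tau_{j-1}\ge a+\theta/2$ by (7), and $x_i<k-1$ would give $e_i\le a-t_i\le-\theta/2$. Hence $x_i\ge k-1$ in both cases.

**Separation of the two points.** If $x_{j-1}=j-1$, then $x_j-x_{j-1}\ge1$. Otherwise $t_{j-1}=\tau_{j-1}$ by (5). Since both points lie in $[k-1,k]$,
$$
\eta_k(x_j-x_{j-1})=t_j-t_{j-1}+e_j-e_{j-1}\ge\delta-\varepsilon_j>\delta/2 .
$$
As $0<\eta_k\le1$, we get $x_j-x_{j-1}>\delta/2$. Thus $j$ is active for $k$. ∎

*Proof of Theorem 7.* If $i$ is active for $k$, then
$$
t_i-t_{i-1}=\eta_k(x_i-x_{i-1})-(e_i-e_{i-1}).
$$
The estimate computed from $i$ therefore satisfies $|\hat\eta_k-\eta_k|\le2\varepsilon_i/\delta$. Different labels use different indices, so the first sum in $\mathrm{Err}$ is at most $\frac2\delta\sum_i\varepsilon_i$.

If $k$ is heavy and $k\notin A(u)$, Lemma 8 gives $\eta_k-\lambda_k\le2\varepsilon_{j(k)}/\delta$. By injectivity, the second sum is also at most $\frac2\delta\sum_i\varepsilon_i$.

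Finally, $\sum_i\varepsilon_i\le2\|e\|_1\le2\sqrt d\,\|e\|_2$, and (6) concludes the proof. ∎

To obtain a prediction, let $\mathrm{pred}(u)$ maximize $\sum_{k\in S}w_k(\hat\eta_k(u)-\lambda_k)$ over the sets $S\in\mathcal S$ contained in $A(u)$. Write $w_{\max}=\max_kw_k$.

**Corollary 9.** *For every threshold loss and all admissible levels,*
$$
\mathrm{Reg}_\ell(\mathrm{pred}(u),\eta)\le\frac{8w_{\max}}\delta\sqrt{2d\,\mathrm{Reg}_L(u,\eta)} .
$$
*In particular, $L$ is calibrated and $\mathrm{CCdim}(\ell)\le d$.*

*Proof.* Let $S^*$ be optimal, and put $A=A(u)$ and $\hat S=\mathrm{pred}(u)$. First,
$$
V(S^*,\eta)-V(S^*\cap A,\eta)\le w_{\max}\sum_{k\notin A}(\eta_k-\lambda_k)^+ .
$$
Second, $S^*\cap A$ belongs to $\mathcal S$, so its estimated value is at most that of $\hat S$. The labels common to both sets cancel, which leaves
$$
V(S^*\cap A,\eta)-V(\hat S,\eta)\le w_{\max}\sum_{k\in A}|\hat\eta_k-\eta_k| .
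$$
Adding the two inequalities and applying Theorem 7 concludes the proof. ∎

By Jensen's inequality, the same bound holds between the excess risks of any predictor under any data distribution. With the levels (3), the constant is $16w_{\max}\sqrt{2M}/\lambda_1$, which has no further dependence on the number of classes.

### 6.3 Application to Average-$K$ Classification

In average-$K$ classification, the error rate $\mathcal E(S)=\mathbb P[Y\notin S(X)]$ is minimized subject to $\mathbb E|S(X)|=K$. The optimal threshold depends on the data distribution. We show that a strict lower bound on it is enough to choose the surrogate.

Let $\eta(x)$ be the conditional distribution of $Y$ given $X=x$. Say that $S$ *thresholds scores $s$ at level $t$* if, for all $x$,
$$
\{k:s_k(x)>t\}\subseteq S(x)\subseteq\{k:s_k(x)\ge t\}.
$$
Fix $\lambda\in(0,1)$ with $C\ge2/\lambda$. Use the surrogate (4) with the levels (3) for the common threshold $\lambda$. It has $M<2/\lambda$ outputs. Given a predictor $f$ with values in $\mathbb R^M$, define $\hat q_k(x)=\max\{\hat\eta_k(f(x)),\lambda\}$ for $k\in A(f(x))$, and $\hat q_k(x)=\lambda$ otherwise.

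**Corollary 10.** *Let $S^*$ threshold $\eta$ at a level $\lambda^*>\lambda$, and let $\hat S$ threshold $\hat q$ at some level. If both have average size $K$, then*
$$
\mathcal E(\hat S)-\mathcal E(S^*)\le\frac{\lambda^*}{\lambda^*-\lambda}\cdot\frac{32}{\lambda^{3/2}}\sqrt{\mathbb E\,\mathrm{Reg}_L(f(X),\eta(X))} .
$$

*Proof.* We use the regret identity of Denis and Hebiri (2017) and the plug-in argument of Lorieul et al. (2021). If $S$ thresholds $s$ at level $t$ and $S'$ has the same average size, then subtracting $t$ from every score gives
$$
\mathbb E\Big[\sum_{k\in S}s_k-\sum_{k\in S'}s_k\Big]=\mathbb E\sum_{k\in S\triangle S'}|s_k-t|\ \ge0. \tag{9}
$$
Let $q_k=\max\{\eta_k,\lambda\}$. Then $S^*$ also thresholds $q$ at level $\lambda^*$. With $\kappa=\lambda^*/(\lambda^*-\lambda)$, we have $|\eta_k-\lambda^*|\le\kappa|q_k-\lambda^*|$. Applying (9) to $\eta$, to $q$, and then to $\hat q$ yields
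$$
\mathcal E(\hat S)-\mathcal E(S^*)\le\kappa\,\mathbb E\Big[\sum_{k\in S^*}q_k-\sum_{k\in\hat S}q_k\Big]\le\kappa\,\mathbb E\|q-\hat q\|_1 .
$$
Finally, $\|q-\hat q\|_1\le\mathrm{Err}(f(X),\eta(X))$. We conclude by Theorem 7, with $\delta=\lambda/2$ and $d<2/\lambda$, and by Jensen's inequality. ∎

## 7 When Can the Last Output Be Saved?

### 7.1 Proof of Theorem 2

The set $\{1,\dots,M\}$ has total threshold less than two, so it is not splittable. Proposition 5 gives $\mathrm{CCdim}(\ell)\ge M-1$.

If $M=C$, the general upper bound $C-1$ of Ramaswamy and Agarwal (2016), obtained by least squares on $C-1$ class indicators, gives equality.

Suppose that $M<C$. The levels (3) and Corollary 9 give $\mathrm{CCdim}(\ell)\le M$. Statement 2 follows by applying Proposition 5 to $\{1,\dots,M+1\}$.

It remains to prove statement 1 when $M<C$. Put $\sigma_i=\lambda_i+\lambda_{i-2}+\cdots$ and assume $\sigma_M>1$. Since $\lambda_1<1$, we have $M\ge2$. For a small $\epsilon>0$, the numbers
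$$
\lambda_i'=\lambda_i-(M-i)\epsilon,\qquad1\le i\le M-1,
$$
are positive and strictly increasing. Define
$$
\tau_i=\lambda'_i+\lambda'_{i-2}+\cdots,\qquad1\le i\le M-1 .
$$
Comparing these sums term by term shows that $\tau_i>\tau_{i-1}$. Moreover, $\tau_i-\tau_{i-2}=\lambda_i'\le\lambda_i$, and
$$
\tau_{M-1}\le\sigma_{M-1}=(\lambda_1+\dots+\lambda_M)-\sigma_M<1 .
$$
Finally, $\tau_{M-2}+\lambda_M\to\sigma_M>1$ as $\epsilon\to0$. For small $\epsilon$, these $M-1$ levels are thus admissible, and Corollary 9 concludes the proof. ∎

### 7.2 Proof of Corollary 3

Suppose that $1/\lambda$ is not an integer, and let $r=\lfloor1/\lambda\rfloor$, so that $r\lambda<1<(r+1)\lambda$. A splittable set has at least $2r+2$ labels. Proposition 5 therefore gives
$$
\mathrm{CCdim}(\ell)\ge\min\{C,2r+1\}-1 .
$$
If $C\le2r+1$, this matches the upper bound $C-1$. Otherwise $M\in\{2r,2r+1\}$. If $M=2r$, the upper bound of Theorem 2 suffices. If $M=2r+1$, then $\sigma_M=(r+1)\lambda>1$, and statement 1 gives the value $2r$.

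If $1/\lambda=r$ is an integer, then $M=\min\{C,2r-1\}$, and the claim follows directly from Theorem 2. ∎

### 7.3 Hardness of the Exact Value

For general thresholds, the last output depends on a partition problem.

**Proposition 11.** *Let $\mathcal S$ contain all subsets of $\mathcal Y$. Then $\mathrm{CCdim}(\ell)\le C-2$ if and only if $\mathcal Y$ is splittable. Consequently, given rational thresholds, it is NP-hard to decide whether $\mathrm{CCdim}(\ell)=M-1$.*

*Proof.* If $\mathcal Y$ is not splittable, Proposition 5 gives $\mathrm{CCdim}(\ell)\ge C-1$.

Otherwise, partition $\mathcal Y$ into $T_1$ and $T_2$ with $\lambda(T_1),\lambda(T_2)\ge1$. The vectors $v\in\mathbb R^C$ whose coordinates sum to zero on each part form a space of dimension $C-2$. For $k\in T_p$, put $s_k=v_k-\min_{l\in T_p}v_l\ge0$, and define
$$
L(v,y)=1+\sum_k\big[s_k(\lambda_k-\mathbf 1_{y=k})+(s_k-1)^+\big].
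$$
This loss is nonnegative, since the term $k=y$ is at least $-1$ and the other terms are nonnegative. Each $(s_k-1)^+$ is convex in $v$. The remaining terms of a part $T_p$ sum to a linear function of $v$ plus
$$
\big(\lambda(T_p)-\mathbf 1_{y\in T_p}\big)\Big(-\min_{l\in T_p}v_l\Big),
$$
which is convex because $\lambda(T_p)\ge1$. So $L$ is a convex surrogate.

Its conditional risk is $1+\sum_kh_k(s_k)$, where $h_k(s)=s(\lambda_k-\eta_k)+(s-1)^+$. On $[0,\infty)$, the function $h_k$ is minimized at $1$ if $k$ is heavy and at $0$ otherwise. Each part contains a label that is not heavy, again because $\lambda(T_p)\ge1$. These minima are therefore attained simultaneously, by centering the indicator vector of the heavy labels on each part.

Set $\mathrm{pred}(v)=\{k:s_k>1/2\}$. If a heavy label $k$ is omitted, or a label $k$ that is not heavy is included, then $h_k(s_k)$ exceeds its minimum by at least $|\eta_k-\lambda_k|/2$. Hence
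$$
\mathrm{Reg}_\ell(\mathrm{pred}(v),\eta)\le2w_{\max}\,\mathrm{Reg}_L(v,\eta),
$$
and $L$ is calibrated.

For the last claim, take positive integers $n_1\le\dots\le n_C$ with $C\ge3$. Deciding whether they can be partitioned into two parts of equal sum is NP-hard (Karp, 1972). Set $\lambda_k=2n_k/\sum_ln_l$. Then $\lambda_1<1$ and $M=C-1$, and $\mathcal Y$ is splittable exactly when such a partition exists. ∎

## 8 Conclusion and Future Work

We have determined the convex calibration dimension of every threshold loss to within one. For the standard reject option, we have determined it exactly for every number of classes and every cost outside the sequence $1-1/r$. A sum of one-dimensional smooth losses is always within one output of the best convex surrogate.

Our results do not identify the last output in every case. In particular, we do not know whether the splitting bound of Proposition 5 is always attained.

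Finally, calibration concerns unrestricted predictors. Our surrogate encodes the identity of a label in the position of an output, which must then be accurate on a range of length about $C$. Understanding the cost of this precision for a given class of models is a natural next step.
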